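# Whose Experience Protects a Strict Nash Equilibrium? Newcomers under Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the reinforcement model of Erev and Roth (1998), experienced players who start near a strict Nash equilibrium are very likely to learn it. This paper asks how much of that protection survives when one player is a newcomer. Let the newcomer have experience $m$ and the others experience $n\ge m$. In every generic finite game in which the newcomer can alter someone's best reply, the probability that the veterans are dislodged is $(m/n)^{\kappa}e^{O(m)}$. The exponent $\kappa$ is explicit, and is a weighted sum of differences of *reciprocal* payoffs.

This power law yields a theory of equilibrium selection without exogenous mistakes. Suppose learners play a $2\times2$ coordination game on a network and are occasionally replaced. A pair selects the action whose payoffs have the larger harmonic mean. A large complete network compares logarithmic means, and a long ring compares arithmetic means. Ties apart, an action is selected on every network if and only if it has both the larger harmonic mean and the larger arithmetic mean.

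JEL: **C72, C73, D83.**

## 1 Introduction

A reinforcement learner who obeys the Power Law of Practice becomes harder to move as her accumulated payoffs grow. Ianni (2007) uses this fact to estimate the probability that players who have nearly learned a strict Nash equilibrium ever stray from the path leading to it. Her argument rescales all players to the experience of the least experienced one. The resulting bound is therefore the same whether that player's partners have played ten rounds or ten million.

This paper asks what the discarded experience is worth. One might expect it to be worth a great deal. The veterans hardly move, so the newcomer faces an almost stationary problem, and reinforcement solves such problems with probability one. The veterans' own sampling errors dislodge them only with exponentially small probability.

We show that the veterans' experience buys only polynomial protection. The newcomer may fail to try her good actions early on, and so acquire a bad habit. If the habit lasts until her experience is comparable to that of the veterans, they adapt to her. Theorem 1 gives matching upper and lower bounds for the probability that they are dislodged.

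The exponent differs from one equilibrium to another, so a steady arrival of newcomers selects among equilibria. Theorem 2 shows that, for the purpose of selection, reinforcement learners with slow turnover act like logit players with utility $-1/u$, where $u$ is expected payoff. The outcome depends on the network and need not be risk dominant.

Section 2 sets out the model and Section 3 reviews earlier work. Section 4 states the results and outlines the argument. Section 5 concludes. All proofs are in the Appendix.

## 2 The model

There are $N\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions, and payoffs $\pi^i(a)\in[\underline\pi,\overline\pi]$ with $\underline\pi>0$. Before round $t=0,1,\dots$ she has propensities $b^i_j(t)>0$. Their sum $\gamma^i(t)$ is her *experience*. Players choose independently, with probabilities
$$x^i_j(t)=b^i_j(t)/\gamma^i(t),$$
and each adds her realized payoff to the propensity of the action she chose. The urns are never rescaled.

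Player 1 is the *newcomer* and the others are *veterans*. We omit the newcomer's superscript. Let $u_j(t)$ be her expected payoff from action $j$ against $x^{-1}(t)$, and put
$$\beta_j=b_j(0),\qquad m=\sum_j\beta_j,\qquad u_j=u_j(0).$$
For any action $k$ of hers define
$$\kappa_k=\sum_j\beta_j\Big(\frac1{u_k}-\frac1{u_j}\Big)^+ .\tag{1}$$

A game is *generic* if no player is indifferent between two actions against a pure profile of the others. Let $a^*$ be a strict Nash equilibrium. An action $k\in A^1$ is *disruptive* if some veteran has a profitable deviation from the profile $(k,a^*_{-1})$.

**Turnover.** For the second result, the players occupy the vertices of a finite graph with no isolated vertex. Each has two actions, $A$ and $B$. In every round she receives the average of her payoffs against her neighbours in a symmetric game with positive entries satisfying
$$\pi_{AA}>\pi_{BA},\quad \pi_{BB}>\pi_{AB},\qquad \pi_{AA}\ge\pi_{AB},\quad\pi_{BB}\ge\pi_{BA}.\tag{2}$$
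The first index is her own action. Thus both conventions are strict equilibria, and no action is hurt by being matched.

Time is divided into *periods* of $n$ rounds. After each period, one uniformly chosen player is replaced by a newcomer with propensities $(\beta,\beta)$, where $\beta>0$ is fixed. Everybody learns in every round. We say that $A$ is *selected* if
$$\lim_{n\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{t<T}\Pr[\text{all players choose }A\text{ in round }t]=1 .$$

## 3 An overview

Laslier, Topol and Walliser (2001), Beggs (2005) and Hopkins and Posch (2005) study which outcomes the Erev–Roth process reaches with positive probability. Ianni (2007, 2014) gives a quantitative estimate. The 2007 bound, stated for the rescaled process, is of the order of the reciprocal of the smallest experience. General lock-in theorems for stochastic approximation give exponential bounds (Borkar (2002), Thoppe and Borkar (2019)). All these estimates are upper bounds that need every step size to be small. They do not tend to zero when $m$ is fixed and $n\to\infty$.

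The closest precedent for (1) concerns a single urn with two colours and constant rewards. Jiang et al. (2015) obtain a power-law lower bound for the tail of the time of the last tie; see Table 1 of Jiang et al. (2016). Their exponent is the two-colour case of (1). We need bounds on both sides, for any number of actions, uniformly in $m$, and with random rewards generated by opponents who react to the urn. Our starting point is the continuous-time embedding of Athreya and Karlin (1968).

Selection by rare mutations is studied by Kandori, Mailath and Rob (1993), who already interpret mutations as the arrival of uninformed players, and by Young (1993). Ellison (1993) treats the ring and Blume (1993) treats logit choice. In symmetric $2\times2$ games these models select the risk-dominant convention. Bergin and Lipman (1996) show that the conclusion depends on the assumed mutation rates, and van Damme and Weibull (2002) derive rates from control costs. Here the rates come from the learning rule itself. The idea that an asymmetry in choice probabilities gives selection on all networks is due to Peski (2010); see also Newton (2021). We use it in Theorem 2(c), with a direct proof.

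Chasparis (2019) studies stochastic stability for a different reinforcement rule, with constant step size and exogenous trembles. Reciprocal payoffs enter his transition costs too. Juul et al. (2013) add turnover to the deterministic replicator equation.

## 4 The main results

Given $a^*$ and $\varepsilon>0$, let $\mathcal E$ be the event that $x^i_{a_i^*}(t)<1-\varepsilon$ for some veteran $i$ and some $t$. Let $\mathcal F$ be the event that $x(t)$ does not converge to $a^*$.

**Theorem 1** *Let $a^*$ be a strict Nash equilibrium of a generic game. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\delta>0$, there is a constant $C$ with the following property. Suppose that $1\le m\le n$, that all initial choice probabilities are at least $\delta$, and that every veteran satisfies*
$$n\le\gamma^i(0)\le n/\delta,\qquad x^i_{a^*_i}(0)\ge1-\varepsilon/2 .$$

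*(a) Suppose there are disruptive actions. Let $k$ be the one that pays the newcomer most against $a^*_{-1}$, and put $\kappa=\kappa_k$. Then*
$$e^{-Cm}\Big(\frac mn\Big)^{\kappa}\ \le\ \Pr[\mathcal E]\ \le\ \Pr[\mathcal E\cup\mathcal F]\ \le\ e^{Cm}\Big(\frac mn\Big)^{\kappa}.\tag{3}$$

*(b) If moreover $N=2$ and $k$ belongs to a strict equilibrium $(k,l)$, then $\Pr[\mathcal F]$ and $\Pr[x(t)\to(k,l)]$ lie between the same two bounds.*

*(c) If there is no disruptive action, then $\Pr[\mathcal E\cup\mathcal F]\le Ce^{-n/C}$.*

For a fixed newcomer, (3) determines the probability up to a constant factor: it is of order $n^{-\kappa}$. The exponent can be very small. Consider a stag hunt in which the stag pays 9 if matched and 1 otherwise, and the hare pays 6. A newcomer with propensities $(1,1)$ converts a veteran stag hunter to the hare forever with probability of order $n^{-\kappa}$, where $\kappa\le\frac16-\frac19=\frac1{18}$.

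**Remark 1** *Suppose that in (a) the newcomer also puts probability at least $1-\varepsilon/2$ on $a^*_1$. The trapping argument in the proof, applied from round 0, gives the further bound $Ce^{-m/C}$. Since $\kappa$ is of order $m$, it follows that $-\log\Pr[\mathcal E]$ is of exact order $m(1+\log(n/m))$ whenever this quantity is large. The newcomer's experience counts linearly, and the veterans' only logarithmically.*

We now turn to turnover. When her neighbours play $A$ with average probability $p$, a player's expected payoffs are
$$w_A(p)=p\pi_{AA}+(1-p)\pi_{AB},\qquad w_B(p)=p\pi_{BA}+(1-p)\pi_{BB}.$$
By (2), the function
$$h(p)=\frac1{w_B(p)}-\frac1{w_A(p)}$$
is increasing, with $h(0)<0<h(1)$. For $X\in\{A,B\}$, let $\mathrm{Har}_X$, $\mathrm{Log}_X$ and $\mathrm{Ari}_X$ be the harmonic, logarithmic and arithmetic means of $\pi_{XA}$ and $\pi_{XB}$. The logarithmic mean of $y$ and $y'$ is $(y-y')/(\log y-\log y')$, or $y$ if $y=y'$. Risk dominance of $A$ means $\mathrm{Ari}_A>\mathrm{Ari}_B$.

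**Theorem 2** *In the turnover model the following statements hold for every $\beta>0$, as do their counterparts with $A$ and $B$ exchanged.*

*(a) On the complete graph, $A$ is selected if $\sum_{r=0}^{N-1}h\big(\frac r{N-1}\big)>0$. For $N=2$ this condition is $\mathrm{Har}_A>\mathrm{Har}_B$. It holds for all large $N$ if $\mathrm{Log}_A>\mathrm{Log}_B$.*

*(b) On the ring with $N\ge3$ vertices, $A$ is selected if $Nh(1/2)>2|h(0)|$. This holds for all large $N$ if $\mathrm{Ari}_A>\mathrm{Ari}_B$.*

*(c) If $\mathrm{Har}_A>\mathrm{Har}_B$ and $\mathrm{Ari}_A>\mathrm{Ari}_B$, then $A$ is selected on every graph. If either inequality is strictly reversed, then $B$ is selected on some graph.*

**Remark 2** *In the stag hunt above, let the hare pay $s\in(1,9)$. The stag is selected when $s$ is below the following threshold, and the hare when $s$ is above it.*

| Network | Relevant mean of 1 and 9 | Threshold |
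|---|---|---|
| Pair | harmonic | $1.8$ |
| Large complete graph | logarithmic | $8/\log 9\approx3.64$ |
| Long ring | arithmetic | $5$ |

The proofs rest on four lemmas. Lemma 1 says that an experienced player follows her replicator drift, except with exponentially small probability. Lemma 2 supplies supermartingales for an inexperienced player, and Lemma 3 uses them to estimate the probability of a lasting bad habit.

The origin of (1) is as follows. In continuous time, the propensity of action $j$ grows at exponential rate $u_j$. It therefore needs time $u_j^{-1}\log(n/m)$ to reach the veterans' scale. For $k$ to arrive first, each better action $j$ must be delayed by $(1/u_k-1/u_j)\log(n/m)$. The probability that $j$ remains untried for a time $r$ is $e^{-\beta_jr}$, and multiplying over $j$ gives $(m/n)^{\kappa_k}$. The upper bound in Lemma 3 shows that no other route is substantially more likely.

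Theorem 1 combines Lemmas 1 and 3. Lemma 4 uses the same two estimates to compare the turnover model with a finite Markov chain, from which Theorem 2 follows.

## 5 Conclusions

Differences in experience change the order of magnitude of the probability that a strict equilibrium is unlearned. One newcomer turns an exponential law in the veterans' experience into a power law. The exponent cannot be read from the standard replicator equation: adding a constant to all payoffs leaves that equation unchanged, but changes (1). Under turnover, these exponents determine which convention prevails.

The results have two limits. Outside case (b), the lower bound in Theorem 1 concerns departure from the equilibrium, and does not exclude a later return. Theorem 2 uses the monotonicity of $h$. Without it, or with more actions, partly trained players may serve as stepping stones between conventions, and we have not determined the outcome.

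## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the game and on the fixed parameters of the statement being proved, but not on $m$, $n$ or $\eta$. Put $\ell=\log(n/m)$. Since $\kappa_k\le m/\underline\pi$, for each $c>0$ there is $C$ such that
$$\kappa_k\ell\le cn+Cm,\qquad\text{that is,}\qquad e^{-cn}\le e^{Cm}(m/n)^{\kappa_k}.\tag{4}$$

Fix any player and a nonempty set $J$ of her actions. Let $z(t)$ be the probability she puts on $J$, and $u_J(t)$ her expected payoff conditional on choosing in $J$. The replicator drift of $z$ is
$$f(t)=z(t)(1-z(t))\,[u_J(t)-u_{J^c}(t)],$$
taken to be zero if $J^c$ is empty. Call the player *$\rho$-regular from $t_0$* if, for all $J$ and all $t_0\le s\le t$,
$$\Big|z(t)-z(s)-\sum_{r=s}^{t-1}\frac{f(r)}{\gamma(r)}\Big|\le\rho .$$

**Lemma 1** *We always have $|z(t+1)-z(t)|\le\overline\pi/\gamma(t)$. If $\gamma(t_0)\ge G\ge1$ and $0<\rho\le1$, then, given the past, the player is $\rho$-regular from $t_0$ with probability at least $1-Ce^{-c\rho^2G}$. If she is regular and $f(t)\le-cz(t)$ for all $t\geq t_0$, then $z(t)\to0$.*

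**Proof.** Let $R$ be her payoff and $I$ the indicator that she chooses in $J$. As in Lemma 2 of Ianni (2007),
$$z(t+1)-z(t)=\frac{R(I-z)}{\gamma+R}=\frac{R(I-z)}{\gamma}+O(\gamma^{-2}),$$
and $R(I-z)$ has conditional mean $f(t)$. We have $\gamma(t)\ge G+(t-t_0)\underline\pi$, and the reciprocal squares of these lower bounds sum to at most $C/G$. The remainders thus total at most $C/G$. By the maximal Azuma–Hoeffding inequality, the martingale part ever exceeds $\rho/4$ in absolute value with probability at most $2e^{-c\rho^2G}$. This proves the probability bound when $\rho\ge2C/G$. For smaller $\rho$ it is trivial after enlarging $C$.

Under the last hypothesis, regularity gives $\sum z(t)/\gamma(t)<\infty$. The increments of $z^2$ are then absolutely summable, so $z$ converges. The limit is zero because $\sum1/\gamma(t)=\infty$. ∎

We next embed the process in continuous time, using the newcomer's urn as the clock. Give her actions independent unit Poisson processes, and run that of action $j$ at speed $b_j$. When it rings, a round is played in which she chooses $j$ and the veterans draw as usual. The sequence of rounds has the law described in Section 2.

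Let $\theta_t$ be the time at which $t$ rounds have been completed. Since $\gamma(t)\le m+t\overline\pi$, we have $\theta_t\to\infty$ almost surely. Square brackets denote values in continuous time. Put $b_J=\sum_{j\in J}b_j$ and
$$U_J[\theta]=\int_0^\theta u_J[s]\,ds,\qquad \sigma_j[\theta]=\int_0^\theta\min\{1,u_j[s]/u_j\}\,ds .$$
With $c_0=2^{\underline\pi/\overline\pi}-1$, define the continuous increasing function
$$\varphi_j(y)=\begin{cases}\overline\pi^{-1}\log(1+e^{u_jy}),&y\le0,\\ \underline\pi^{-1}\log(1+c_0e^{\underline\pi y}),&y\ge0.\end{cases}$$
For all real $y$ it satisfies
$$y-C\le\varphi_j(y)\le e^{u_jy}/\underline\pi .\tag{5}$$

**Lemma 2** *For $K>-1$ and $r\in\mathbb R$, the processes*
$$M_{J,K}=(1+Ke^{-U_J})^{-b_J/\overline\pi},\qquad Y_{j,r}=\exp\{-\varphi_j(r-\sigma_j)\,b_j\}$$
*are supermartingales. So is any product of such processes involving disjoint sets of actions. Moreover, for $K>0$,*
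$$\Pr\Big[\sup_\theta b_je^{-U_j}>K\beta_j\Big]\le\frac1K,\qquad \Pr\Big[\inf_\theta b_je^{-U_j}<\frac{\beta_j}K\Big]\le\Big(\frac e{1+K}\Big)^{\beta_j/\overline\pi}.\tag{6}$$

**Proof.** The process $b_J$ jumps at rate $b_J$, by an amount $R\in[\underline\pi,\overline\pi]$ with conditional mean $u_J[\theta]$. If $\lambda$ is adapted and absolutely continuous, the drift of $e^{-\lambda b_J}$ is therefore
$$e^{-\lambda b_J}\,b_J\,\big(-\lambda'-E[1-e^{-\lambda R}]\big).$$
Concavity in $R$ gives, for every real $\lambda$,
$$E[1-e^{-\lambda R}]\ge u_J[\theta]\,(1-e^{-\lambda\overline\pi})/\overline\pi.\tag{7}$$

For $M_{J,K}$ we have $\lambda=\overline\pi^{-1}\log(1+Ke^{-U_J})$, and $-\lambda'$ equals the right side of (7).

For $Y_{j,r}$ we have $\lambda=\varphi_j(r-\sigma_j)>0$. When $r-\sigma_j<0$, we get $-\lambda'=\sigma_j'u_j(1-e^{-\lambda\overline\pi})/\overline\pi$, which is at most the right side of (7). When $r-\sigma_j>0$, we get $-\lambda'=\sigma_j'(1-e^{-\lambda\underline\pi})\le E[1-e^{-\lambda R}]$.

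All these drifts are thus nonpositive. Factors involving disjoint sets never jump together, so their product also has nonpositive drift. A nonnegative local supermartingale is a supermartingale.

The process $b_je^{-U_j}$ has zero drift, and the maximal inequality gives the first part of (6). If $b_je^{-U_j}<\beta_j/K$, then $M_{\{j\},K}\ge e^{-\beta_j/\overline\pi}$. The maximal inequality for $M_{\{j\},K}$ gives the second part. ∎

**Lemma 3** *Fix $\delta,\Lambda,\tau>0$ and let $T=\lceil\tau n\rceil$. Suppose that $1\le m\le n$, that $\beta_j\ge\delta m$ for all $j$, and that $|u_j(t)-u_j|\le\Lambda t/n$ for all $j$ and $t<T$. Then, for any action $k$ and any $\eta\in(0,1]$,*
$$\Pr\Big[\sum_{j:\,u_j\le u_k}b_j(T)\ge\eta n\Big]\le(C/\eta)^{Cm}(m/n)^{\kappa_k}.\tag{8}$$
*If also $\eta n\ge2m$, then*
$$\Pr\Big[\sum_{j\ne k}b_j(T)\le\eta n\Big]\ge(\eta/C)^{Cm}(m/n)^{\kappa_k}.\tag{9}$$

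**Proof.** Write $v=u_k$, $\kappa=\kappa_k$ and $\theta^*=\ell/v$. Note that $\gamma(T)\le Cn$. Let
$$D=\int_0^{\theta_T}\max_j|u_j[s]-u_j|\,ds .$$
After $t\ge1$ rounds the total jump rate is at least $t\underline\pi$. Hence $\theta_{t+1}-\theta_t\le\omega_t/(t\underline\pi)$, where the $\omega_t$ are independent standard exponentials. It follows that $D\le\Lambda(n\underline\pi)^{-1}\sum_{t<T}\omega_t$. Chernoff's bound gives $\Pr[\sum_{t<T}\omega_t>4T]\le4^{-T}$. So, for a constant $C_0$,
$$\Pr[D>C_0]\le4^{-T}.\tag{10}$$

*Upper bound.* Let $J=\{j:u_j\le v\}$, and let $H$ be its complement. Split the event $\{b_J(T)\ge\eta n,\ D\le C_0\}$ into pieces $\Omega_0,\Omega_1,\dots$. On $\Omega_0$ we have $\theta_T\ge\theta^*$. On $\Omega_s$, for $s\ge1$, we have $\theta^*-s\le\theta_T<\theta^*-s+1$.

Fix $s$, put $r_j=\theta^*-s-\ell/u_j$, and consider the supermartingale
$$Z=M_{J,-1/2}\prod_{j\in H}Y_{j,r_j}.$$
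Since $\sum_{j\in H}\beta_jr_j\ge\kappa\ell-ms$, the lower bound in (5) gives
$$Z[0]\le\exp(-\kappa\ell+ms+Cm).$$

On $\Omega_s$ we have $\sigma_j[\theta_T]\ge\theta_T-D/u_j\ge\theta^*-s-C$. By the upper bound in (5),
$$\varphi_j(r_j-\sigma_j[\theta_T])\le Ce^{-\ell}=Cm/n .$$
As $b_j(T)\le Cn$, the product of the $Y$ factors at time $\theta_T$ is at least $e^{-Cm}$.

Next, $M_{J,-1/2}\ge\exp\{b_Je^{-U_J}/(2\overline\pi)\}\ge1$. On $\Omega_s$ with $s\ge1$ we have $U_J[\theta_T]\le v\theta_T+D\le\ell-vs+C$. Hence $M_{J,-1/2}[\theta_T]\ge\exp(c\eta me^{vs})$ there.

Optional stopping at $\theta_T$ now yields $\Pr[\Omega_0]\le e^{-\kappa\ell+Cm}$ and
$$\Pr[\Omega_s]\le\exp\{-\kappa\ell+Cm+m(s-c\eta e^{vs})\},\qquad s\ge1 .$$
For all $s\ge0$ we have $s-c\eta e^{vs}\le-s+C(1+\log(1/\eta))$. Summing over $s$, with $m\ge1$, and adding (10) by means of (4), we obtain (8).

*Lower bound.* For $j\ne k$ now put $r_j=(\theta^*-\ell/u_j)^++S$, with $S>0$ chosen below. Let $\Gamma$ be the event that no action $j\ne k$ is played before time $r_j$. The times of first play are independent exponentials with rates $\beta_j$, so
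$$\Pr[\Gamma]\ge e^{-\kappa\ell-mS}.$$

Conditional on $\Gamma$, the process evolves as before, except that action $j$ is switched off until time $r_j$. The total jump rate after $t$ rounds is still at least $t\underline\pi$, so (10) still holds. The bounds (6) apply to $k$ from time 0, and to each $j\ne k$ from time $r_j$. Since $\beta_k\ge\delta m\ge\delta$, we can choose constants so that each of the following three statements fails with conditional probability at most $1/4$:

1. $D\le C_0$;
2. $b_k[\theta]\ge cm\,e^{U_k[\theta]}$ for all $\theta$;
3. $b_j[\theta]\le C\beta_j\,e^{U_j[\theta]-U_j[r_j]}$ for all $j\ne k$ and all $\theta\ge r_j$.

Suppose all three hold. The first two, with $b_k(T)\le Cn$, give $\theta_T\le\theta^*+C$. If $\theta_T<r_j$, then $b_j(T)=\beta_j$. Otherwise
$$b_j(T)\le C\beta_je^{u_j(\theta_T-r_j)}\le C\beta_je^{\ell-\underline\pi S}.$$
Thus $\sum_{j\ne k}b_j(T)\le m+C_1ne^{-\underline\pi S}$, with $C_1\ge1$ independent of $S$. For $S=\underline\pi^{-1}\log(2C_1/\eta)$ this is at most $\eta n$. The event in (9) therefore has probability at least $\frac14e^{-\kappa\ell-mS}$, as required. ∎

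**Proof of Theorem 1**

In cases (a) and (b), let $H$ be the set of actions that pay the newcomer more than $k$ against $a^*_{-1}$. In case (c) let $H=A^1$. No action in $H$ is disruptive.

By genericity and continuity, there are $\varepsilon_0<1/2$ and $g>0$ such that the following hold whenever every veteran $i$ puts probability at least $1-\varepsilon_0$ on $a^*_i$.

- (P1) The newcomer's actions are ranked as they are against $a^*_{-1}$, with gaps of at least $g$.
- (P2) If she puts probability at least $1-\varepsilon_0$ on $H$, then $a_i^*$ beats every other action of each veteran $i$ by at least $g$.
- (P3) In cases (a) and (b), there are a veteran $i_0$ and an action $l\ne a^*_{i_0}$ such that, if $x_k\ge1-\varepsilon_0$, then $l$ beats every other action of $i_0$ by at least $g$.

In case (b), (P3) needs no condition on the veteran's own strategy. In that case we also take $\varepsilon_0$ and $g$ so small that $k$ beats the newcomer's other actions by $g$ whenever $x^2_l\ge1-\varepsilon_0$.

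By Lemma 1, the veterans' probabilities move by at most $\overline\pi/n$ per round. So Lemma 3 applies, with $\Lambda$ depending only on the game. In cases (a) and (b), (P1) gives $H=\{j:u_j>u_k\}$.

*Upper bound.* We may assume that $n$ is large, since otherwise the bound is trivial for large $C$. Take $\tau=\varepsilon/(8\overline\pi)$ and $T=\lceil\tau n\rceil\le2\tau n$. Let $z^i=1-x^i_{a^*_i}$ for the veterans, and let $z^1$ be the probability that the newcomer chooses outside $H$.

Up to round $T$ every veteran has $z^i\le3\varepsilon/4$. By (8) with $\eta=\varepsilon\tau\underline\pi/2$, we have $z^1(T)\le\varepsilon/2$ outside an event of probability at most $e^{Cm}(m/n)^\kappa$. At round $T$ everybody has experience at least $cn$. So all players are $(\varepsilon/4)$-regular from $T$ outside an event of probability at most $Ce^{-cn}$, which (4) absorbs.

Off these two events the process is trapped. Indeed, suppose all the $z^i$, including $z^1$, are at most $\varepsilon$ in rounds $T,\dots,t-1$. By (P1) and (P2), their drifts in those rounds are at most $-gz^i/2$. Regularity then gives $z^i(t)\le\varepsilon$ for all $i$. By induction $\mathcal E$ does not occur, and by Lemma 1 the veterans converge to $a^*_{-1}$.

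On the same event, (P1) gives $U_{a_1^*}[\theta]-U_j[\theta]\ge g\theta$ for $j\ne a_1^*$. By (6), almost surely each $b_je^{-U_j}$ is bounded away from zero and infinity. Hence $b_j/b_{a^*_1}\to0$, and $\mathcal F$ does not occur either. This proves the upper bound in (3).

In case (c), $z^1\equiv0$. The same argument with $T=0$ needs only the regularity of the veterans, and proves (c).

*Lower bound when $n\ge Lm$, for a large constant $L$.* Note that the hypotheses force $\delta\le\varepsilon/2$. Let $\tau_0=\delta/(8\overline\pi)$, $T_0=\lceil\tau_0n\rceil$ and $z=x^{i_0}_l$. Then $z(T_0)\ge3\delta/4$. Choose a constant $\tau$ so large that $T=\lceil\tau n\rceil$ satisfies
$$\frac{g\delta\varepsilon}8\sum_{t=T_0}^{T-1}\frac1{n/\delta+t\overline\pi}>2.\tag{11}$$

Apply (9) with $\eta=\varepsilon\tau_0\underline\pi/2$. Propensities never decrease and $\gamma(t)\ge t\underline\pi$. So, with probability at least $e^{-Cm}(m/n)^\kappa$,
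$$x_k(t)\ge1-\varepsilon/2\qquad\text{for all }T_0\le t\le T.$$
Require in addition that all players be $(\delta/4)$-regular from $T_0$. This removes probability at most $Ce^{-cn}$. By (4), applied with $c/2$, that is less than half of the preceding bound when $L$ is large.

Work on the remaining event. In case (a), suppose for contradiction that $\mathcal E$ does not occur. In case (b) no such supposition is needed. By (P3), the drift of $z$ is at least $gz(1-z)$ for $T_0\le t<T$. Regularity gives $z\ge\delta/2$ throughout these rounds. If also $z\le1-\varepsilon/4$ throughout, then (11) would give $z(T)>1$. So $z$ exceeds $1-\varepsilon/4$ in one of these rounds, and regularity gives $z(T)\ge1-\varepsilon/2$.

In case (a) this means that $\mathcal E$ occurs, which is the desired contradiction. In case (b), at round $T$ the two players put probability at least $1-\varepsilon/2$ on $k$ and $l$ respectively. The trapping argument, now applied at $(k,l)$, shows that $x(t)\to(k,l)$. This event is contained in $\mathcal F$.

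*Lower bound when $n<Lm$.* Choosing an action never lowers its probability. So, for any constant $C_2$, players 1 and $i_0$ choose $k$ and $l$ in each of the first $\lceil C_2n\rceil$ rounds with probability at least $\delta^{2\lceil C_2n\rceil}\ge e^{-Cm}$. For large $C_2$ they then put probability at least $1-\varepsilon/2$ on these actions, so $\mathcal E$ occurs. For large $C_2$ they are also $(\varepsilon/4)$-regular from then on with conditional probability at least $1/2$. In case (b) this implies convergence to $(k,l)$. Since $(m/n)^\kappa\le1$, the proof is complete. ∎

For the turnover model, let $\psi$ be a nondecreasing function on $[0,1]$, and put
$$q^\psi_n(p)=\frac1{1+n^{-\beta\psi(p)}}.$$
The *$\psi$-chain* on $\{A,B\}^N$ moves as follows. In state $\xi$, a uniformly chosen vertex $i$ is set to $A$ with probability $q_n^\psi(p_i(\xi))$, and to $B$ otherwise. Here $p_i(\xi)$ is the fraction of its neighbours in state $A$. Let $\mu^\psi_n$ be the stationary law, and let $\mathbf A$ and $\mathbf B$ be the two constant states. We order states coordinatewise, with $B<A$.

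**Lemma 4** *If $\mu_n^{h-\alpha}(\mathbf A)\to1$ for some $\alpha>0$, then $A$ is selected.*

**Proof.** Multiplying all payoffs and propensities by a common factor changes neither the play nor $\beta h$. So we may assume $m=2\beta\ge1$. Put $\eta=e^{-\sqrt{\log n}}$.

The $(h-\alpha)$-chain passes from any state to any other in $N$ steps with probability at least $n^{-C}$. Hence there is $W$, polynomial in $n$, such that its law after $W$ steps is within $o(1)$ of stationarity.

Fix a period $r>W$. Label $B$ all the players present in period $r-W$. Label each of the next $W$ newcomers $A$ if $b_B\le\eta n$ at the end of her first period, and $B$ otherwise. All estimates below are uniform in $r$.

*Step 1: a player labelled $A$ keeps playing $A$.* Let $z(t)$ be her probability of choosing $B$ after $t$ rounds of her life. Then $z(n)\le\eta/\underline\pi$, $f(t)\le\overline\pi z(t)$ and $\gamma(t)\ge t\underline\pi$. The proof of Lemma 1 is unaffected by the replacement of her opponents. So, outside an event of probability $Ce^{-c\sqrt n}$, she is $n^{-1/4}$-regular from age $n$ until she leaves. Gronwall's inequality then gives, for $n\le t\le n\log^2n$,
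$$z(t)\le\eta':=(\eta/\underline\pi+n^{-1/4})(2\log^2n)^{\overline\pi/\underline\pi},$$
and $\eta'\to0$.

She stays for more than $\lfloor\log^2n\rfloor$ periods with probability $(1-1/N)^{\lfloor\log^2n\rfloor}$. Both exceptional probabilities are $o(1/W)$. Say that a *lapse* occurs if a player labelled $A$ has $z(t)>\eta'$ at some age $t\ge n$. By a union bound, the probability of a lapse is $o(1)$.

*Step 2: the labels dominate the chain.* Suppose a newcomer arrives at vertex $i$, the current labels are $\xi$, and no lapse has occurred. Her neighbours' average probability of playing $A$ is some $p\ge p_i(\xi)-\eta'$. Each neighbour has experience at least $n\underline\pi$, so Lemma 3 applies to her first period with $\tau=1$.

We have $\eta=n^{-o(1)}$. Use (9) with $k=A$, and use (8) with $k=B$ when $h(p)>0$. Conditionally on the past, and uniformly in it,
$$\Pr[\text{label }A]\ge n^{-\beta h(p)^--o(1)},\qquad\Pr[\text{label }B]\le n^{-\beta h(p)^++o(1)},$$
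where $h^\pm=\max\{\pm h,0\}$. Apply the first bound if $h(p)<\alpha/4$, and the second otherwise. For large $n$ we get
$$\Pr[\text{label }A]\ge q_n^{h-\alpha/2}(p)\ge q_n^{h-\alpha}(p_i(\xi)).$$
The last step uses the monotonicity and uniform continuity of $h$.

The right side is increasing in $\xi$. We can therefore couple the labels with an $(h-\alpha)$-chain, started at $\mathbf B$ and updating the same vertices, so that the labels dominate the chain until a lapse occurs. Hence, with probability at least $\mu_n^{h-\alpha}(\mathbf A)-o(1)=1-o(1)$, there is no lapse and all players of period $r$ are labelled $A$.

*Step 3: from labels to play.* On that event, the newcomer of period $r$ chooses $B$ at most $\eta n/\underline\pi$ times in that period, and the other players have $x^i_B\le\eta'$ throughout it. The expected number of choices of $B$ made in the period by players with $x^i_B\le\eta'$ is at most $N\eta'n$. So the expected fraction of rounds of period $r$ in which somebody chooses $B$ is $o(1)$, uniformly in $r>W$. ∎

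**Proof of Theorem 2**

In each case we verify the hypothesis of Lemma 4. Write $\psi=h-\alpha$.

(a) On the complete graph the $\psi$-chain is reversible. A state with $j$ players at $A$ has stationary weight proportional to $n^{\beta\Phi(j)}$, where
$$\Phi(j)=\sum_{r=0}^{j-1}\psi\Big(\frac r{N-1}\Big).$$
The function $\Phi$ is convex, and for small $\alpha$ we have $\Phi(N)>0=\Phi(0)$. So $N$ is its unique maximizer, and $\mu_n^\psi(\mathbf A)\to1$. The two special cases follow from
$$h(0)+h(1)=\frac2{\mathrm{Har}_B}-\frac2{\mathrm{Har}_A},\qquad\int_0^1h(p)\,dp=\frac1{\mathrm{Log}_B}-\frac1{\mathrm{Log}_A}.$$

(b) Choose $\alpha$ so that $N\psi(1/2)>2|\psi(0)|$. The $\psi$-chain is a regular perturbed Markov chain with parameter $n^{-\beta}$. Setting a vertex to $A$ has resistance $\psi(p_i)^-$, and setting it to $B$ has resistance $\psi(p_i)^+$. From any state containing an $A$, the state $\mathbf A$ can be reached with zero resistance. The recurrent classes of the limiting chain are thus $\{\mathbf A\}$ and $\{\mathbf B\}$.

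By Young (1993, Theorem 4), $\mu_n^\psi(\mathbf A)\to1$ provided the least total resistance of a path from $\mathbf A$ to $\mathbf B$ exceeds that of a path from $\mathbf B$ to $\mathbf A$. The latter is $|\psi(0)|$. A path from $\mathbf A$ to $\mathbf B$ must destroy all $N$ edges with both ends at $A$. A move that destroys such an edge destroys at most two, and has resistance at least $\psi(1/2)$. The total is at least $N\psi(1/2)/2>|\psi(0)|$. Finally, $h(1/2)=1/\mathrm{Ari}_B-1/\mathrm{Ari}_A$.

(c) Put $\nu=4p(1-p)\in[0,1]$. For $X\in\{A,B\}$,
$$w_X(p)\,w_X(1-p)=(1-\nu)\,\pi_{XA}\pi_{XB}+\nu\,\mathrm{Ari}_X^2,\qquad w_X(p)+w_X(1-p)=2\,\mathrm{Ari}_X .$$
Therefore
$$h(p)+h(1-p)=\frac2{(1-\nu)\mathrm{Har}_B+\nu\,\mathrm{Ari}_B}-\frac2{(1-\nu)\mathrm{Har}_A+\nu\,\mathrm{Ari}_A}.$$
Under the two hypotheses this is at least $4\alpha$ on $[0,1]$, for some $\alpha>0$. Let $\chi(p)=\frac12[h(p)-h(1-p)]$. Then $\chi$ is increasing, $\chi(1-p)=-\chi(p)$, and $\psi\ge\chi+\alpha$.

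The $\chi$-chain is symmetric under the exchange of $A$ and $B$. So each vertex is at $A$ with stationary probability $1/2$. Run at the times of a Poisson process, it is a monotone chain that jumps only between comparable states. Such chains preserve positive correlation of increasing events (Harris (1977)). Starting from a point mass and letting time tend to infinity, we see that $\mu_n^\chi$ has this property. Hence $\mu_n^\chi(\mathbf A)\ge2^{-N}$.

Let $V_i^\psi$ be the expected time for the $\psi$-chain to reach $\mathbf A$ from the state in which only $i$ is at $B$. The mean return time formula gives
$$\frac1{\mu_n^\psi(\mathbf A)}-1=\frac1{1+n^{\beta\psi(1)}}\cdot\frac1N\sum_iV_i^\psi ,$$
and likewise for $\chi$. Monotone coupling gives $V_i^\psi\le V_i^\chi$. Since $\chi(1)\ge0$ and $\psi(1)\ge\chi(1)+\alpha$,
$$\frac1{\mu_n^\psi(\mathbf A)}-1\le2n^{-\beta\alpha}\Big(\frac1{\mu_n^\chi(\mathbf A)}-1\Big)\le2^{N+1}n^{-\beta\alpha}\to0 .$$
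So $A$ is selected on every graph.

If $\mathrm{Har}_A<\mathrm{Har}_B$, then $B$ is selected in a pair, by (a). If $\mathrm{Ari}_A<\mathrm{Ari}_B$, then $B$ is selected on a long ring, by (b). ∎
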